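\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\mainmatter

\title{Nonlinear Blind Source Separation with Drifting Sensors: An Entropy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nonlinear Blind Source Separation with Drifting Sensors}
\institute{}
\maketitle

\begin{abstract}
Suppose that independent sources are observed through an unknown, invertible, nonlinear mixing function that changes from one sample to the next. This paper shows that the sources can be separated however fast the mixing function drifts, provided that the drift carries little information. If the drift is stationary and has zero entropy, the observed process determines the source waveforms, up to their order and fixed monotone transformations. This holds for measurable mixing functions and for stationary sources that forget their remote past and have a positive, mildly regular dependence between consecutive samples, unless two of them are monotone functions of Gaussian processes with the same law. A second result concerns sources with smooth, bounded two-sample log-densities, uniformly positive dependence and short memory, and mixing functions in a compact set of $C^1$ embeddings. One procedure, which is told nothing about the drift, then has limiting mean squared error $O(h)$, where $h$ is the entropy rate of the drift and each relabeling of the outputs counts as an error. This order is optimal in the worst case. Moreover, every stationary switching pattern of positive entropy prevents exact separation for some smooth mixing functions.
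\end{abstract}

\section{Introduction}

Sensors age, electrodes shift, and sound sources move through a room. In each case, the relation between the sources and the measurements changes while the recording is being made. Can the sources still be recovered if that relation is nonlinear, is unknown, and is never the same twice?

Let $s_t=(s_{t,1},\ldots,s_{t,N})$ be the values of $N$ independent sources at integer time $t$, and let the measurements be
\begin{equation}\label{model}
x_t=f_t(s_t),
\end{equation}
where each $f_t$ is injective. We call the sequence $(f_t)$ the \emph{drift}. The usual problem of nonlinear blind source separation (BSS) is the case of constant $f_t$. Some restriction on the drift is unavoidable, since an arbitrary sequence of mixing functions can turn any source record into any measurement record. The obvious restriction is slowness, which allows a static method to be applied in a moving window.

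The method of Levin~\cite{Levin} suggests that slowness is not essential. That method finds the source directions from local correlations of the measurement velocity, after subtracting the local mean velocity. In continuous time, (\ref{model}) gives $\dot x=Df_t(s)\dot s+\partial_tf_t(s)$. At a given time and place the last term is a constant, and the subtraction removes it, however large it is. The difficulty lies in forming the correlations, because each mixing function is seen only once. What should matter, therefore, is the amount of information needed to describe the drift. This paper makes that expectation precise in discrete time.
\begin{enumerate}
\item A stationary drift of zero entropy creates no ambiguity. For the \emph{admissible} sources of Subsection~\ref{exact}, the waveforms are determined up to order and time-independent monotone transformations. The only exception is a pair of identical Gaussian sources, which is already ambiguous without drift (Theorem~\ref{thm:exact}).
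\item For the smaller class of \emph{regular} sources of Subsection~\ref{finite}, the total squared error on a finite record is at most a constant times the length of a description of the model, plus the inaccuracy of that description (Theorem~\ref{thm:finite}). For a drift of entropy rate $h$ in a compact set of $C^1$ embeddings, the limiting error per sample is $O(h)$ (Theorem~\ref{thm:rate}).
\item For regular Markov sources, the order $h$ cannot be improved in the worst case. An ergodic finite-valued switching pattern can be removed for every choice of smooth mixing functions if and only if its entropy is zero (Theorem~\ref{thm:lower}).
\end{enumerate}

These results are related to earlier work in the following ways.
\begin{enumerate}
\item Independence at a single time identifies linear mixtures of non-Gaussian sources~\cite{Comon}, but not nonlinear ones~\cite{HP}. Temporal dependence restores identifiability under various conditions~\cite{Sprekeler,HM,Halva,SO}. Those theorems assume a fixed mixing function. In~\cite{Chen} the mixing function has memory, but it too is fixed. Two views with different mixing functions are treated in~\cite{Gresele}, where their joint law is given. Here, each pair of mixing functions may be sampled only once.
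\item Time-varying \emph{linear} mixtures have been handled by adaptive tracking~\cite{CL} and by assuming a form, such as periodicity, for the time dependence~\cite{WY}. Theorems~\ref{thm:exact} and~\ref{thm:rate} assume no parametric form for the mixing or for its time dependence.
\item The use of disjointness and zero entropy to separate a signal from noise goes back to Furstenberg~\cite{Furstenberg}; see also~\cite{FPW,MN}. We apply that idea to the mixing function itself.
\item Several tools are borrowed. The additivity of the two-sample log-density underlies~\cite{HM}, and spectral features are used for separation in~\cite{Sprekeler}. Our cumulant argument is a form of the vector Darmois--Skitovich theorem~\cite{GO}. The selection rule combines the tests of~\cite{BB} with the code-length penalty of~\cite{BC}. What connects that rule to the waveforms is a linear stability estimate whose constant does not depend on the mixing functions (Lemma~\ref{lem:stable}).
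\end{enumerate}

Section~\ref{method} proves the positive results. Section~\ref{examples} gives examples of drifts that can and cannot be removed, and the last section discusses limitations.

\section{Method}\label{method}

Put $J=(0,1)$. The sources are mutually independent stationary processes, each normalized by a monotone transformation to be uniform on $J$. The density of $(s_{0,i},s_{1,i})$ is denoted $c_i(a,b)$. A \emph{relabeling} is a map $\sigma$ of $J^N$ that permutes the coordinates and replaces some of them, $a$, by $1-a$. Measurements take values in a standard Borel space, and all maps are Borel.

Two elementary facts are used throughout.

\begin{lemma}\label{lem:curve}
If two locally Lipschitz functions of one uniform variable are independent, then one of them is constant.
\end{lemma}
\begin{proof}
A nonconstant locally Lipschitz function has nonzero derivative on a set of positive measure, so its law has a nonzero absolutely continuous part. The joint law of two independent such functions would have a nonzero absolutely continuous part in the plane. But it is carried by a curve of zero area. \qed
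\end{proof}

Next, let $W$ be a space of centered random variables having all moments. Suppose that $W$ is a sum of mutually independent subspaces, and let $Q$ be the orthogonal projection onto one of them. Joint cumulants $\kappa$ are multilinear, and they vanish when their arguments fall into two independent groups. Hence
\begin{equation}\label{move}
\kappa(Qv_1,v_2,\ldots,v_m)=\kappa(Qv_1,\ldots,Qv_m)=\kappa(v_1,Qv_2,v_3,\ldots,v_m).
\end{equation}
Let $P_1,\ldots,P_N$ be the projections of a second such decomposition. If $k\ne i$, $u\in P_iW$, $v_2,\ldots,v_m\in P_kW$ and $m\ge3$, then
\begin{equation}\label{DS}
\kappa(P_kQu,v_2,\ldots,v_m)=\kappa(Qu,v_2,\ldots,v_m)=\kappa(u,Qv_2,v_3,\ldots,v_m)=0 .
\end{equation}
The last cumulant vanishes because $u$ and $v_3$ lie in different summands.

\subsection{Drift having zero entropy}\label{exact}

A scalar source $(s_t)$ with two-sample density $c$ is \emph{admissible} if:
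\begin{itemize}
\item[(A1)] $c$ is positive and locally Lipschitz on $J^2$, every $c(a,\cdot)$ is a probability density, and for every $b$ there is an $\epsilon>0$ with $\int c(a,b)^{-\epsilon}da<\infty$;
\item[(A2)] the conditional mean $M(a)=\int b\,c(a,b)\,db$ is strictly increasing;
\item[(A3)] every event that is determined by $(s_r)_{r\le t}$ for all $t$ has probability $0$ or $1$.
\end{itemize}
The source need not be Markov. Simple examples are stationary first-order autoregressions with a positive coefficient and Gaussian or Laplace innovations. Let $\Phi$ be the standard normal distribution function. Sources $i\neq k$ are \emph{Gaussian twins} if $(\Phi^{-1}(s_{t,i}))_t$ and $(\Phi^{-1}(s_{t,k}))_t$ are Gaussian processes with the same law.

A stationary process $(\theta_t)$ in a standard Borel space has \emph{zero entropy} if $(q(\theta_t))_t$ has entropy rate zero for every finite-valued $q$. A \emph{zero-entropy representation} of $(x_t)_{t\in\mathbb Z}$ is an identity $x_t=F(\theta_t,s_t)$ in which the sources are admissible, $(\theta_t,s_t)$ is stationary, $\theta$ has zero entropy, and $F$ is injective in its second argument. Independence of the drift and the sources is not assumed.

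\begin{theorem}\label{thm:exact}
Let $x_t=F(\theta_t,s_t)=F'(\theta'_t,s'_t)$ be two jointly stationary zero-entropy representations, with $N$ and $N'$ sources. Suppose that $s$ contains no Gaussian twins. Then $N'=N$, and almost surely there is one relabeling $\sigma$ such that
\[
s'_t=\sigma s_t\qquad\text{for all }t .
\]
\end{theorem}

Any two representations with the same law of $x$ can be made jointly stationary by taking them conditionally independent given $x$. Applying this to two copies of one representation shows that the source record, modulo relabeling, is a function of the measurement record. Applying it to different representations shows that this function depends only on the law of $x$. If $x$ is ergodic, that law is itself determined by one infinite record. Gaussian twins must be excluded, because a fixed rotation of their Gaussian coordinates preserves their joint law.

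The proof has four steps.\medskip

\noindent\textit{1. Both drifts can be frozen.}\\
We use the following theorem of Pinsker, Rokhlin and Sinai~\cite{RS,Glasner}: a stationary process satisfying (A3) is independent of every zero-entropy process that is jointly stationary with it. Property (A3) passes from independent components to the vector that they form, and $(\theta,\theta')$ has zero entropy. Therefore each of $s$ and $s'$ is independent of $(\theta,\theta')$.

Condition on $(\theta,\theta')$. Each of $s$ and $s'$ keeps its law, and now $s'_t=g_t(s_t)$, where $g_t$ is a nonrandom measure-preserving bijection between subsets of full measure in $J^N$ and $J^{N'}$.\medskip

\noindent\textit{2. There is a space of random variables that both sets of sources split.}\\
Fix $t$, and write $a'=g_t(a)$ and $b'=g_{t+1}(b)$. Comparing two-sample densities gives
\begin{equation}\label{additive}
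\sum_i\log c_i(a_i,b_i)=\sum_j\log c'_j(a'_j,b'_j)
\end{equation}
almost everywhere. Let $Y$ be a set of full measure such that, for each $b\in Y$, (\ref{additive}) holds for almost all $a$. We may assume that, for every $b\in Y$, the section of $Y$ obtained by fixing any one coordinate $b_i$, or any one coordinate $b'_j$, has full measure. To arrange this, delete the null set of points where it fails, repeat countably often, and take the intersection.

Let $\Lambda_b$ be (\ref{additive}) evaluated at $a=s_t$ and centered. Let $W_t$ be the span of the differences $\Lambda_b-\Lambda_{\tilde b}$ with $b,\tilde b\in Y$. Call the functions $\log c_i(\cdot,b_i)-\log c_i(\cdot,\tilde b_i)$ the \emph{features} of source $i$. Given $b,\tilde b\in Y$, the section property provides two points of $Y$ that have $i$th coordinates $b_i$ and $\tilde b_i$ and agree elsewhere. So the corresponding centered feature belongs to $W_t$. The same applies to the primed sources, and thus
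\[
W_t=\bigoplus_iW_{t,i}=\bigoplus_jW'_{t,j},
\]
where $W_{t,i}$ consists of locally Lipschitz functions of $s_{t,i}$, and $W'_{t,j}$ of locally Lipschitz functions of $s'_{t,j}$.

All of these variables have exponential moments near zero, by (A1) and the bound $\int c_i(a,b)\,da\le1$ from Fatou's lemma. Moreover, countably many functions in $W_{t,i}$ separate the points of $J$. Indeed, if the features for a dense set of $b_i$ agree at $a$ and $\tilde a$, then $c_i(a,\cdot)$ and $c_i(\tilde a,\cdot)$ are proportional, hence equal, and (A2) gives $a=\tilde a$.

On $W=\sum_tW_t$, let $P_i$ and $Q_j$ be the conditional expectations given the whole of source $i$ and the whole of primed source $j$. They are orthogonal projections, they preserve each $W_t$, and (\ref{DS}) applies.\medskip

\noindent\textit{3. The two families of projections commute.}\\
Otherwise there are $t$, $Q=Q_j$, $k\ne i$ and $u\in W_{t,i}$ with $z=P_kQu\ne0$. By (\ref{DS}) and the exponential moments, $z$ is Gaussian, and it is independent of each element of $P_kW$ that is orthogonal to it. Lemma~\ref{lem:curve} then gives $W_{t,k}=\mathbb Rz$. Thus $z$ is a continuous injective function of $s_{t,k}$ with a Gaussian law, so it is a multiple of $\xi_{t,k}=\Phi^{-1}(s_{t,k})$.

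By continuity of $c_k$, every feature of source $k$ is an affine function of $\Phi^{-1}$. Hence $W_{r,k}=\mathbb R\xi_{r,k}$ at all times $r$. Let $\rho_k$ be the autocorrelation function of $(\xi_{r,k})_r$. The variable $\xi_{t+1,k}-\rho_k(1)\xi_{t,k}$ is independent of $\xi_{t,k}$, so (A2) forces $\rho_k(1)>0$. The same conclusions hold for source $i$, because the adjoint $P_iQP_k$ is also nonzero on $W_t$.

Put $q_r=\langle Q\xi_{r,i},\xi_{r,k}\rangle$, so that $P_kQ\xi_{r,i}=q_r\xi_{r,k}$ and $P_iQ\xi_{r,k}=q_r\xi_{r,i}$. Evaluating $\langle Q\xi_{r,i},\xi_{r',k}\rangle$ in two ways gives
\[
q_r\,\rho_k(r-r')=q_{r'}\,\rho_i(r-r').
\]
Since $q_t\ne0$, the choices $(r,r')=(t,t+1)$ and $(t+1,t)$ give $\rho_i(1)=\rho_k(1)$. It follows that $q_r$ is a nonzero constant, and then that $\rho_i=\rho_k$. Every linear combination of the $\xi_{r,k}$ now has the form $P_kQu$ with $u\in P_iW$, so it is Gaussian by (\ref{DS}). The same is true for source $i$. The two sources are Gaussian twins, contrary to hypothesis.\medskip

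\noindent\textit{4. The sources agree up to one relabeling.}\\
By step 3, $W_{t,i}$ is the sum of the independent subspaces $W_{t,i}\cap W'_{t,j}$. By Lemma~\ref{lem:curve}, only one of them is nonzero. The same holds with the two representations exchanged. Hence $N=N'$, and each $W_{t,i}$ equals some $W'_{t,j}$. Because these spaces separate points, $s_{t,i}$ and $s'_{t,j}$ are functions of each other. Consecutive values of a source are dependent, so $j$ does not depend on $t$.

Write $s_{t+1,i}=\phi(s'_{t+1,j})$ with $0\le\phi\le1$. Taking conditional expectations gives
\[
M_i(s_{t,i})=\int\phi(b)\,c'_j(s'_{t,j},b)\,db .
\]
By Scheff\'e's lemma, both sides are continuous functions of their arguments. So (A2) gives $s_{t,i}=\psi(s'_{t,j})$ for a continuous $\psi:J\to[0,1]$. Similarly $s'_{t,j}=\chi(s_{t,i})$ with $\chi$ continuous. Then $\chi\circ\psi$ is the identity on $\psi^{-1}(J)$, so $\psi$ takes no value in $J$ twice and must be monotone. Since it preserves the uniform law, it is $a\mapsto a$ or $a\mapsto1-a$.

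Finally, (A2) makes consecutive samples positively correlated in both representations. The choice between these two maps is therefore the same at times $t$ and $t+1$. This proves Theorem~\ref{thm:exact}. \qed

\subsection{Multidimensional subsystems}

In this subsection only, let each source take values in an open subset of a Euclidean space, with a marginal law of full support. Let $c$ be the density of two consecutive samples relative to the product of their marginals. Replace (A1) and (A2) by these requirements: $c$ is positive and continuous, each $c(\cdot,b)$ has a finite moment of some negative order, and no two of the functions $c(a,\cdot)$ are proportional. Call the source \emph{irreducible} if $s_0$ and $s_1$ cannot be invertibly recoded as $(y_0,z_0)$ and $(y_1,z_1)$ with $(y_0,y_1)$ and $(z_0,z_1)$ independent and both nonconstant.

\begin{proposition}
Consider two jointly stationary zero-entropy representations of the same process by irreducible sources of this kind. Suppose that, in the first, at most one source has a nonconstant Gaussian linear combination of features. Then $N=N'$. Conditionally on the drifts, and after one time-independent permutation, $s_{t,i}$ and $s'_{t,i}$ are functions of each other for all $t$ and $i$.
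\end{proposition}
\begin{proof}
Steps 1 and 2 apply with the marginal laws in place of Lebesgue measure. If $P_kQ_jP_i\ne0$ on some $W_t$ with $k\ne i$, then (\ref{DS}), applied to this operator and its adjoint, gives nonzero Gaussian elements of both $W_{t,k}$ and $W_{t,i}$. So the projections commute. The spaces $W_{t,i}\cap W'_{t,j}$, as $j$ varies, then split source $i$ into independent processes. Irreducibility leaves only one nontrivial $j$ for each pair of consecutive times, and hence one $j$ for all times. The same reasoning applies to the primed sources. \qed
\end{proof}

The maps between corresponding subsystems may depend on time here.

\subsection{Finite records and arbitrary drift}\label{finite}

We return to scalar sources. The drift is now any nonrandom sequence of injections. A random drift that is independent of the sources is covered by conditioning.

Fix $B\geq 1$ and $p\ge1$. A density $c$ with uniform marginals is \emph{regular} if
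\begin{equation}\label{regular}
\|\log c\|_{C^2([0,1]^2)}\le B,\qquad \partial_a\partial_b\log c\ge1/B .
\end{equation}
The second condition is a quantitative form of the uniform dependence in~\cite{HM}. The sources are \emph{regular} if every $c_i$ is regular and, for all finite families of nonnegative functions $G_t$,
\begin{equation}\label{decouple}
\mathbb E\prod_tG_t(s_t,s_{t+1})\le\prod_t\big(\mathbb E\,G_t(s_t,s_{t+1})^p\big)^{1/p}.
\end{equation}
This is a decoupling inequality in the sense of~\cite{KLS}, and $p$ plays the role of a correlation time. Section~\ref{examples} verifies it for Markov sources. From now on, $C$ and the constants implied by $O(\cdot)$ depend only on $N$ and $B$, unless stated otherwise.

The error of an estimate $\hat s_1,\ldots,\hat s_n$, where $n\ge2$, is
\begin{equation}\label{error}
\mathcal E_n=\min_{\sigma_1,\ldots,\sigma_n}\Big[\sum_{t=1}^n|\hat s_t-\sigma_ts_t|^2+\#\{t<n:\sigma_{t+1}\ne\sigma_t\}\Big],
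\end{equation}
where the $\sigma_t$ are relabelings. Thus a change of labels costs one unit.

For injections $f,g$ and densities $c=(c_1,\ldots,c_N)$, let $\Pi(f,g,c)$ be the law of $(f(a),g(b))$ when $(a,b)$ has density $\prod_ic_i(a_i,b_i)$. The law of $(x_t,x_{t+1})$ is $\Pi_t=\Pi(f_t,f_{t+1},c)$. Outside the image of $f$, we define $f^{-1}$ to be the center of the cube. The Hellinger distance $H$ is the $L^2$ distance between the square roots of two densities.

The procedure has three steps.\medskip

\noindent\textit{1. Candidate models are listed and assigned code lengths.}\\
Each candidate $\alpha$ in a finite list consists of injections $f^\alpha_1,\ldots,f^\alpha_n$ and regular densities $c^\alpha$. It has a code length $L_\alpha$, with $\sum_\alpha e^{-L_\alpha}\le1$. Let $\pi^\alpha_t$ be a density of $\Pi^\alpha_t=\Pi(f^\alpha_t,f^\alpha_{t+1},c^\alpha)$, relative to a measure dominating all candidates.\medskip

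\noindent\textit{2. The candidates are compared two at a time.}\\
With $0/0=0$ and $K=32p$, compute
\[
S(\alpha,\beta)=\sum_{t<n}\frac{\sqrt{\pi^\beta_t}-\sqrt{\pi^\alpha_t}}{\sqrt{\pi^\beta_t}+\sqrt{\pi^\alpha_t}}\,(x_t,x_{t+1})+2K(L_\alpha-L_\beta).
\]

\noindent\textit{3. The best candidate is used to unmix the record.}\\
Choose $\hat\alpha$ to minimize $\max_\beta S(\alpha,\beta)$, and put $\hat s_t=(f^{\hat\alpha}_t)^{-1}(x_t)$.

\begin{theorem}\label{thm:finite}
Let the sources be regular, and let $f_1,\ldots,f_n$ be arbitrary injections. For any candidate $\alpha$, put $D_\alpha=\sum_{t<n}H^2(\Pi_t,\Pi^\alpha_t)$. For every $r>0$, with probability at least $1-2e^{-r}$,
\[
\mathcal E_n\le C\big(D_\alpha+p\,(L_\alpha+r)\big).
\]
\end{theorem}

The list can be chosen without knowledge of the drift. Let $\mathcal F$ be the space of $C^1$ embeddings of $[0,1]^N$ in $\mathbb R^N$, with the $C^1$ distance. In the spirit of~\cite{Ziv}, define the \emph{entropy rate} $h$ of a sequence $(f_t)_{t\ge1}$ in $\mathcal F$ as the infimum of the numbers $R$ with the following property. For every $\epsilon>0$ there are a length $k$ and a set of at most $e^{kR}$ words in $\mathcal F^k$, some concatenation of which is within $\epsilon$ of $f_t$ outside a set of times of upper density at most $\epsilon$. The first word of the concatenation may be truncated.

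\begin{theorem}\label{thm:rate}
There is a procedure, depending only on $N$, $B$ and $p$, with the following property. For all regular sources and every drift that lies in a compact subset of $\mathcal F$ and has entropy rate $h$,
\[
\limsup_{n\to\infty}\ \mathcal E_n/n\le C\,p\,h\qquad\text{almost surely.}
\]
\end{theorem}

Both theorems rest on the following estimate, which involves no regularity of the mixing functions.

\begin{lemma}\label{lem:stable}
Let $f,g,f',g'$ be injections of $J^N$, and let $c,c'$ consist of regular densities. Put $\Pi=\Pi(f,g,c)$ and $\Pi'=\Pi(f',g',c')$. There is a relabeling $\sigma$ such that
\[
\int\Big(|f'^{-1}(x)-\sigma f^{-1}(x)|^2+|g'^{-1}(y)-\sigma g^{-1}(y)|^2\Big)\,d\Pi(x,y)\le C\,H^2(\Pi,\Pi').
\]
\end{lemma}

\begin{proof}
Put $\delta=H(\Pi,\Pi')$. The integral is at most $2N$, so we may assume that $\delta$ is smaller than any fixed positive constant depending on $N$ and $B$. Write $a=f^{-1}(x)$, $a'=f'^{-1}(x)$, $b=g^{-1}(y)$ and $b'=g'^{-1}(y)$.

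Let $\mu,\nu$ and $\mu',\nu'$ be the marginals of $\Pi$ and $\Pi'$, identified with their densities relative to a common measure. Then $H(\mu,\mu')\le\delta$, $H(\nu,\nu')\le\delta$ and $H(\mu\otimes\nu,\mu'\otimes\nu')\le2\delta$. For a function bounded by $C$, passing from an unprimed to a primed measure changes the mean and the $L^2$ norm by $O(\delta)$. For such functions, we write $u\approx v$ when $u-v$ has $L^2$ norm $O(\delta)$ under either measure.\medskip

\noindent\textit{(a) Reduction to finitely many bounded features.}
Let $\ell_i$ be $\log c_i$, centered in each of its two variables. Put $\ell=\sum_i\ell_i(a_i,b_i)$, and define $\ell'$ in the same way. The densities $\prod c_i$ and $\prod c'_i$ of $\Pi$ and $\Pi'$, relative to the products of their marginals, are bounded above and below. The Hellinger bounds therefore give $(\prod c_i)^{1/2}\approx(\prod c'_i)^{1/2}$. Taking logarithms and centering gives $\ell\approx\ell'$. Hence the operators $T$ and $T'$ with kernels
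\[
\sqrt{\mu(x)}\;\ell\;\sqrt{\nu(y)}\qquad\text{and}\qquad\sqrt{\mu'(x)}\;\ell'\;\sqrt{\nu'(y)}
\]
differ by $O(\delta)$ in Hilbert--Schmidt norm. Centered functions of different coordinates are orthogonal, so $T$ is the orthogonal sum of the operators $\ell_i$ and a zero operator.

Let $\tau_i$ be the largest singular value of $\ell_i$. For centered $u,v$, put $U(a)=\int_a^1u$ and $V(b)=\int_b^1v$. Integration by parts gives
\[
\iint\ell_i\,uv=\iint(\partial_a\partial_b\log c_i)\,UV .
\]
Linear $u$ and $v$ show that $\tau_i\ge\tau_0:=1/(12B)$. Replacing $U,V$ by $|U|,|V|$ preserves the norms of $u,v$ and does not decrease the integral. So there is a top pair of unit singular functions with $U,V\ge0$. For this pair, $\tau_i\le B\int V$ and
\[
\tau_i\,\frac{du}{da}=\int(\partial_a\partial_b\log c_i)\,V\,db\ge B^{-1}\!\int V .
\]
Thus $\ell_i$ has a top left singular function $w_i$ whose slope is at least $B^{-2}$.

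The operators $T$ and $T'$ have at most $C$ singular values above $\tau_0/2$. Hence $[\tau_0/2,\tau_0]$ contains an interval of length at least $1/C$ that is free of them. By the $\sin\Theta$ theorem~\cite{DK}, if two self-adjoint operators share a spectral gap, their projections above it differ by at most a constant times their distance divided by the gap width. Applied to $TT^*$ and $T'T'^*$, this shows that the left singular subspaces above the gap are $O(\delta)$ apart. In particular, they have the same dimension $d\le C$.

Collect orthonormal left singular functions of the $\ell_i$ above the gap into a vector $Z(x)\in\mathbb R^d$, and define $Z'$ similarly. Each entry is a function of one coordinate with $C^2$ norm at most $C$, by (\ref{regular}) and the singular value equation. The vectors $Z$ under $\mu$ and $Z'$ under $\mu'$ are centered and have identity covariance. After multiplying $Z'$ by an orthogonal matrix,
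\[
Z\approx Z' .
\]
We obtain two orthogonal decompositions of $\mathbb R^d$, with nonzero projections $P_i$ and $Q_j$, such that $P_iZ$ depends only on $a_i$ and $Q_jZ'$ only on $a'_j$.\medskip

\noindent\textit{(b) The projections nearly commute.}
The laws on $[-C,C]$ with unit variance form a compact set that contains no Gaussian law. So there are constants $m_0$ and $\gamma>0$ such that each of these laws has a cumulant of some order $3\le m\le m_0$ with absolute value at least $\gamma$.

Let $u$ be a unit vector in the range of $P_i$. For $k\ne i$, write $P_kQ_ju=\lambda v$ with $v$ a unit vector in the range of $P_k$. Up to order $m_0$, the cumulant tensors of $Z$ and $Z'$ differ by $O(\delta)$. Therefore, for $Z$, the middle equality of (\ref{DS}) holds up to $O(\delta)$, and the other two hold exactly. This gives $\lambda\,\kappa(v\cdot Z,\ldots,v\cdot Z)=O(\delta)$ for all orders $3\le m\le m_0$, so $\lambda=O(\delta)$. Hence $P_iQ_j-Q_jP_i=O(\delta)$.\medskip

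\noindent\textit{(c) The projections nearly coincide.}
By (b), each eigenvalue of $P_iQ_jP_i$ on the range of $P_i$ is within $O(\delta)$ of $1$ or of $0$. Suppose that both kinds occur, with unit eigenvectors $u$ and $v$ respectively. Then
\[
u\cdot Z\approx u\cdot Q_jZ',\qquad v\cdot Z\approx v\cdot(1-Q_j)Z' .
\]
The right sides are independent under $\mu'$. The left sides are functions of $a_i$ with unit variance and bounded Lipschitz constants. If this happened for a sequence of models with $\delta\to0$, the Arzel\`a--Ascoli theorem would produce two nonconstant Lipschitz functions whose mixed moments all factorize. That contradicts Lemma~\ref{lem:curve}.

Thus, for small $\delta$, $Q_jP_i$ is within $O(\delta)$ of $0$ or of $P_i$. By symmetry, it is also within $O(\delta)$ of $0$ or of $Q_j$. Since $\sum_jQ_j=1$, we can renumber the primed coordinates so that $Q_i=P_i+O(\delta)$ for all $i$.\medskip

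\noindent\textit{(d) The coordinates nearly coincide.}
By (c), $w_i(a_i)\approx\tilde w(a'_i)$ for a function $\tilde w$ with bounded $C^2$ norm. Extend $w_i$ linearly beyond $[0,1]$ and invert it. This gives $a_i\approx\psi(a'_i)$, where $\psi$ is bounded and has a bounded Lipschitz derivative. Similarly $a'_i\approx\chi(a_i)$, and we extend $\chi$ linearly as well. The function $\chi\circ\psi-\mathrm{id}$ has $L^2(J)$ norm $O(\delta)$, and its derivative has a bounded Lipschitz constant. That derivative is therefore uniformly small when $\delta$ is small. So the derivative of $\psi$ never vanishes. After reflecting $a'_i$ if necessary, $\psi$ is increasing.

Let $\mathsf U$ be the uniform law, $\omega$ the law of $a'_i$ under $\mu$, and $\mathsf W_2$ the quadratic Wasserstein distance. On the line, $\mathsf W_2$ is the $L^2$ distance between quantile functions. The distribution function of $\omega$ is within $\delta$ of that of $\mathsf U$, so $\mathsf W_2(\omega,\mathsf U)\le\delta$. Consequently,
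\[
\|\psi-\mathrm{id}\|_{L^2(J)}=\mathsf W_2(\psi_*\mathsf U,\mathsf U)\le\mathsf W_2(\psi_*\mathsf U,\psi_*\omega)+\|\psi(a'_i)-a_i\|_{L^2(\mu)}=O(\delta).
\]
In the original numbering, we have shown that $a'\approx\sigma a$ for a relabeling $\sigma$. The same argument gives $b'\approx\tilde\sigma b$ for a relabeling $\tilde\sigma$.

It remains to compare $\sigma$ and $\tilde\sigma$. The covariance of two consecutive values of source $i$ equals
\[
\int_{u<\tilde u,\ v<\tilde v}(\tilde u-u)(\tilde v-v)\big[c_i(u,v)c_i(\tilde u,\tilde v)-c_i(u,\tilde v)c_i(\tilde u,v)\big].
\]
By (\ref{regular}), the bracket is at least $e^{-2B}(\tilde u-u)(\tilde v-v)/B$. So the cross-covariance matrices $\Sigma$ of $(a,b)$ under $\Pi$ and $\Sigma'$ of $(a',b')$ under $\Pi'$ are diagonal, with diagonal entries at least $1/C$. Regarding relabelings as signed permutation matrices, we have $\Sigma'=\sigma\Sigma\tilde\sigma^{T}+O(\delta)$. For small $\delta$, this forces $\tilde\sigma=\sigma$. \qed
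\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:finite}.}
Fix $\beta$ and $t$. Let $u,v,w$ be the square roots of the densities of $\Pi^\alpha_t,\Pi^\beta_t,\Pi_t$ relative to a common measure. Put $\eta=\|u-v\|$ and $d=\|u-w\|$, and let $\phi_t$ be the $t$th summand in $S(\alpha,\beta)$. Pointwise,
\[
|\phi_t|\le1,\qquad|\phi_t|u\le|v-u|,\qquad\phi_tu^2\le u(v-u)/2 .
\]
Hence $\int\phi_tu^2\le-\eta^2/4$ and $\|\phi_tw\|\le\eta+d$. Writing $w^2-u^2=(w-u)(w+u)$, we obtain
\[
\mathbb E\phi_t\le-\eta^2/4+d(2\eta+d)\le9d^2-\eta^2/8,\qquad\mathbb E\phi_t^2\le2\eta^2+2d^2 .
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, it follows that
\[
\mathbb Ee^{\phi_t/32}\le\exp\big[(10d^2-\eta^2/16)/32\big].
\]

Put $\Delta_\beta=\sum_{t<n}H^2(\Pi^\alpha_t,\Pi^\beta_t)$. Apply (\ref{decouple}) with $G_t=e^{\phi_t/K}$, then Markov's inequality, then a union bound. With probability at least $1-e^{-r}$, every $\beta$ satisfies
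\[
\sum_t\phi_t\le10D_\alpha-\Delta_\beta/16+K(L_\beta+r).
\]
On this event, $S(\alpha,\beta)\le A-\Delta_\beta/16-KL_\beta$ for all $\beta$, where $A=10D_\alpha+2KL_\alpha+Kr$. In particular $\max_\beta S(\alpha,\beta)\le A$. By the choice of $\hat\alpha$, we get $-S(\alpha,\hat\alpha)=S(\hat\alpha,\alpha)\le A$. Therefore
\begin{equation}\label{selected}
\Delta_{\hat\alpha}/16+KL_{\hat\alpha}\le2A,\qquad D_{\hat\alpha}\le2D_\alpha+2\Delta_{\hat\alpha}\le CA .
\end{equation}

We now pass from laws to waveforms. For a fixed $\beta$, put $\delta_t=H(\Pi_t,\Pi^\beta_t)$. Let $\sigma_t$ be the relabeling given by Lemma~\ref{lem:stable} for this pair of laws, and put $\sigma_n=\sigma_{n-1}$. The variables
\[
e_t=N^{-1}\,|(f^\beta_t)^{-1}(x_t)-\sigma_ts_t|^2\in[0,1]
\]
satisfy $\sum_t\mathbb Ee_t\le CD_\beta$. Both $\sigma_ts_{t+1}$ and $\sigma_{t+1}s_{t+1}$ approximate $(f^\beta_{t+1})^{-1}(x_{t+1})$, and distinct relabelings differ by at least $1/6$ in mean square. So $\sigma_t\ne\sigma_{t+1}$ implies $\delta_t^2+\delta_{t+1}^2\ge1/C$, and there are at most $CD_\beta$ label changes.

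Finally, $\mathbb E\exp(e_t)\le\exp(2\mathbb Ee_t)$. Using (\ref{decouple}) and a union bound again, with probability at least $1-e^{-r}$ every $\beta$ satisfies $\sum_te_t\le CD_\beta+p(L_\beta+r)$. Taking $\beta=\hat\alpha$ and using (\ref{selected}) completes the proof. \qed\medskip

\noindent\textit{Proof of Theorem~\ref{thm:rate}.}
Fix a countable dense subset of $\mathcal F$ and a countable uniformly dense set of regular densities. A \emph{codebook} consists of a length $k$, a finite set $\mathcal C$ of words of length $k$ over the first set, a truncation point for the first word, and $N$ densities from the second set. Number the codebooks $j=1,2,\ldots$. For a record of length $n$, list all concatenations of $\lceil n/k\rceil+1$ words from each codebook $j\le n$, with code length
\[
L=j+(\lceil n/k\rceil+1)\log|\mathcal C| .
\]
Then $\sum e^{-L}\le\sum_je^{-j}\le1$.

The map $(f,g,c)\mapsto\Pi(f,g,c)$ is continuous for $H$. Indeed, $C^1$ convergence of the embeddings and uniform convergence of $c$ imply convergence of the Lebesgue densities away from the boundary of the image, and Scheff\'e's lemma applies. Fix $R>h$ and $\eta>0$. Because the drift lies in a compact set, there is an $\epsilon\in(0,\eta)$ such that perturbing $f_t$, $f_{t+1}$ and $c$ by at most $2\epsilon$ moves $\Pi_t$ by at most $\eta$ in $H^2$, for all $t$.

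By the definition of $h$, one fixed codebook then supplies candidates with
\[
D_\alpha\le(\eta+4\epsilon)n+o(n),\qquad L_\alpha\le Rn+o(n).
\]
The term $4\epsilon n$ accounts for the exceptional times, at which $H^2\le2$. Theorem~\ref{thm:finite} with $r=2\log n$ and the Borel--Cantelli lemma give $\limsup\mathcal E_n/n\le C(5\eta+pR)$ almost surely. Let $\eta\to0$ and $R\to h$ along sequences. \qed

\section{Examples}\label{examples}

We first check that regular sources exist. The density $1+\frac12(2a-1)(2b-1)$ satisfies (\ref{regular}) for large $B$. Given any regular $c_i$, let the sources be Markov chains with these transition densities. By Doeblin's argument, there is a $g=g(N,B)$ such that the $g$-step transition operator $\mathcal K$ of the chain $(s_t,s_{t+1})$ has a density in $[\frac12,\frac32]$ relative to its stationary law.

If $u$ has mean $m$, then $\mathcal Ku=m+v$, where $v$ is centered and $\|v\|_\infty\le\frac12\|u-m\|_2$. Hence
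\[
\|\mathcal Ku\|_4^4\le m^4+8m^2\,\mathbb Ev^2+3\,\mathbb Ev^4\le\|u\|_2^4 ,
\]
and so $\|G\,\mathcal Ku\|_2\le\|G\|_4\|u\|_2$. Iterate this along each residue class modulo $g$, and apply H\"older's inequality across the classes. The result is (\ref{decouple}) with $p=4g$. Non-Markov sources can also satisfy (\ref{decouple}): H\"older's inequality alone gives $p=m+2$ for $m$-dependent sources.

\subsection{Drifts that can be removed}

In the first three examples, the maps lie in a compact subset of $\mathcal F$ and the sources are regular.
\begin{enumerate}
\item Let $f_t=F(\omega_1t+\omega_2t^2)$, where $F$ is an unknown continuous map from a torus to $\mathcal F$, and $\omega_1,\omega_2$ are unknown. The mixing function may change by a large amount at almost every step and need never repeat. This sequence is generated by a skew shift of zero topological entropy, so $h=0$ and the error per sample tends to zero.
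\item If the distance between $f_t$ and $f_{t+1}$ tends to zero outside a set of times of density zero, then $h=0$. Long constant words suffice as codewords.
\item Let $f_t=F_{\theta_t}$, where $\theta$ is stationary, ergodic, finite-valued and independent of the sources. Then $h$ is almost surely at most the entropy rate of $\theta$. Indeed, the Shannon--McMillan theorem supplies the words, and the ergodic theorem supplies a truncation point for which they cover most of the record.
\item Let $f_t=F(\vartheta_t)$ for a known smooth family of diffeomorphisms of the closed cube, indexed by $[0,1]^d$, with $|\vartheta_{t+1}-\vartheta_t|\le v\le1$. Round $\vartheta_t$ to a grid of spacing $v^{1/3}$ and hold it constant on blocks of length $\lceil v^{-2/3}\rceil$. Each block after the first needs a bounded code length. For regular sources, Theorem~\ref{thm:finite} gives a limiting error per sample of $O(v^{2/3})$, with a constant that also depends on $p$ and the family. Slow drift is thus removed approximately.
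\end{enumerate}

\subsection{Drifts that cannot be removed}

\begin{theorem}\label{thm:lower}
Let $N\ge2$, and let the sources be regular Markov chains. The lower bounds below hold for every estimator, even one that knows the source laws, the maps $F_j$ and the law of $\theta$. In both parts, $\theta$ is independent of the sources and $f_t=F_{\theta_t}$.
\begin{itemize}
\item[(a)] Let $\theta$ be stationary, with values in $\{1,\ldots,m\}$ and positive entropy rate. There are smooth diffeomorphisms $F_1,\ldots,F_m$ of the closed cube for which $\liminf\mathbb E\mathcal E_n/n>0$.
\item[(b)] Let $\theta$ be constant on blocks of length $k$, with independent fair bits as its values, so that $h\le(\log2)/k$. There are smooth diffeomorphisms $F_0,F_1$ for which $\liminf\mathbb E\mathcal E_n/n\ge1/(Ck)$.
\end{itemize}
\end{theorem}

Part (a) and the third example above give the zero-entropy characterization stated in the Introduction. Part (b) shows that the order in Theorem~\ref{thm:rate} is optimal.

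\begin{proof}
Put $\mathrm{dist}(u,v)=\min_\sigma|u-\sigma v|$. This satisfies the triangle inequality, and $\mathcal E_n\ge\sum_t\mathrm{dist}(\hat s_t,s_t)^2$. Choose a small ball in $J^N$ on which $\mathrm{dist}$ is the Euclidean distance. Let $F_j$ rotate the first two coordinates about the center of the ball through the angle $j\epsilon\zeta$. Here $\zeta$ is a smooth radial cutoff, supported in the ball and equal to one near its center, and $\epsilon$ is small.

These maps preserve volume. There is a set $\Omega$ of volume $v_0>0$, independent of $\epsilon$ and invariant under every $F_j$, on which
\begin{equation}\label{apart}
\mathrm{dist}(F_j^{-1}x,F_l^{-1}x)\ge\epsilon/C\qquad(j\ne l).
\end{equation}
For $\Omega$, take a concentric ball on which $\zeta=1$ and remove a neighborhood of the rotation axis.

Given $\theta$, the process $x$ is Markov and has uniform marginals. Changing the rotation angles by at most $\eta$ changes each transition log-density by $O(\eta)$. Each affected transition therefore contributes $O(\eta^2)$ to the Kullback--Leibler divergence.

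(a) Let $h_0>0$ be the entropy rate of $\theta$, and restrict all sequences to times $1,\ldots,n$. Comparison with the law of the unmixed sources bounds the mutual information:
\[
I(\theta;x)\le Cm^2\epsilon^2n .
\]
The set $\mathcal T=\{t:x_t\in\Omega\}=\{t:s_t\in\Omega\}$ is a function of $x$ and is independent of $\theta$. Write $\mathrm{Ent}$ for Shannon entropy. The chain rule gives $\mathrm{Ent}(\theta_{\mathcal T}\mid\mathcal T)\ge h_0\,\mathbb E|\mathcal T|=h_0v_0n$, so
\[
I(\theta;x)\ge h_0v_0n-\mathrm{Ent}(\theta_{\mathcal T}\mid x).
\]
Fix $\epsilon$ with $Cm^2\epsilon^2<h_0v_0/2$. Suppose that $\mathbb E\mathcal E_n=o(n)$ along a subsequence. Estimate $\theta_t$ by the $j$ for which $F_j^{-1}x_t$ is closest to $\hat s_t$. By (\ref{apart}), the expected number of mistakes in $\mathcal T$ is $o(n)$. Fano's inequality gives $\mathrm{Ent}(\theta_{\mathcal T}\mid x)=o(n)$, which contradicts the two bounds on $I(\theta;x)$.

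(b) Fix a complete block of the record and the bits of all other blocks. The two remaining laws $\mathbb P_0,\mathbb P_1$ of $x$ have divergence at most $C(k+1)\epsilon^2$. By Pinsker's inequality, we can take $\epsilon^2=1/(C'k)$, with $C'=C'(N,B)$, so that their total variation distance is at most $v_0/2$. By (\ref{apart}), the sum of the two expected losses on this block is at least
\[
\frac{\epsilon^2}{C}\sum_{t\text{ in the block}}\int_{\{x_t\in\Omega\}}\min(d\mathbb P_0,d\mathbb P_1)\ \ge\ \frac{\epsilon^2kv_0}{2C}.
\]
This is a positive constant depending only on $N$ and $B$. Average over the other bits and sum over the $\lfloor n/k\rfloor$ blocks. \qed
\end{proof}

\section{Conclusion}

Nonlinear BSS does not require a fixed or slowly varying mixing function. For admissible sources without Gaussian twins, a stationary drift of zero entropy leaves only the usual ambiguities of order and monotone scale. For regular sources and drifts in a compact set of $C^1$ embeddings, the limiting error is at most a constant times the entropy rate, and this order is attained.

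Several points bear on the scope of these results:
\begin{enumerate}
\item Theorem~\ref{thm:exact} uses independence of the entire source processes. Apart from (\ref{decouple}), Theorems~\ref{thm:finite} and~\ref{thm:rate} use only the factorization of the density of $(s_t,s_{t+1})$ into regular factors. This is the discrete counterpart of the state-and-velocity criterion of~\cite{Levin}.
\item Some forgetting condition on the sources is needed to recover the waveforms. A periodic gain, for example, can be attributed equally well to a source or to a sensor.
\item The lower bounds concern the worst choice of mixing functions. A drift of positive entropy can be visible in the record, as happens when the maps $F_j$ have disjoint images.
\item The procedure works offline and may examine exponentially many candidates. Its constant comes in part from compactness arguments. No claim of computational efficiency is made.
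\item The finite-record results are proved for scalar sources with bounded two-sample log-densities and for noise-free measurements. Their extension to all admissible sources, to multidimensional subsystems and to noisy sensors is left open.
\end{enumerate}

\end{document}
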